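# Sharp Complexity Bounds for the Sherali–Tuncbilek Algorithm for Polynomial Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek proved that their branch and bound algorithm for polynomial programs, based on the Reformulation-Linearization Technique (RLT), converges in the limit. We determine its worst-case complexity. Fix the number $n$ of variables, the degree $\delta\ge2$, the number of constraints and the bounding box. Within $O(\varepsilon^{-(n-1/\delta)})$ stages, the unmodified algorithm either proves infeasibility or finds a point that is feasible and certified optimal to relative tolerance $\varepsilon$. No regularity assumption is needed. For all $n$ and $\delta$, this order is attained on a fixed box by programs that have one constraint and depend on $\varepsilon$. For $n\ge2$ and even $\delta$, no choice of branching variables lowers the exponent on programs with three constraints, as long as every cut passes through the linear programming solution. If there are finitely many optimal solutions and a linear error bound holds, $O(\log^n(1/\varepsilon))$ stages suffice. Finally, for $n\ge2$, a safeguarded branching rule needs only $O(\varepsilon^{-(n-1)/2})$ stages, which is optimal among all rectangular partitioning schemes that use these relaxations.

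**Key words.** Reformulation-linearization, polynomial programs, branch and bound, worst-case complexity, $\omega$-subdivision.

## 1. Introduction

This paper is about the size of the branch and bound tree needed to solve the polynomial programming problem

$$\mathrm{PP}(\Omega):\quad \text{Minimize }\{\phi_0(x):x\in Z\cap\Omega\},$$

where

$$Z=\{x:\phi_r(x)\ge\beta_r\text{ for }1\le r\le R_1,\ \ \phi_r(x)=\beta_r\text{ for }R_1<r\le R\},\qquad \Omega=\prod_{j=1}^n[a_j,b_j].$$

The $\phi_r$ are nonconstant polynomials of degree at most $\delta$, with $\delta\ge2$. Fixed variables are assumed to have been eliminated, so that $0\le a_j<b_j<\infty$. We write $\nu$ for the optimal value, with $\nu=\infty$ if the problem is infeasible.

Sherali and Tuncbilek (1992) bound this problem from below by a linear program built from products of $\delta$ bound factors. They branch on the variable most involved in a violated product identity, and cut at its value in the linear programming solution. Their main theorem states that the algorithm either terminates, or else every accumulation point of the iterates along an infinite branch is optimal. Dalkiran and Sherali (2013) extended this theorem to smaller families of products, and Barros-González et al. (2026) supplied a missing hypothesis in the lemma underlying both results. The method is the basis of the solvers RLT-POS (Dalkiran and Sherali, 2016) and RAPOSa (González-Rodríguez et al., 2023). These convergence results are qualitative, and we know of no earlier bound on the number of stages of the algorithm.

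Cutting at the relaxed solution, known as $\omega$-subdivision, also appears in the algorithm of Falk and Soland (1969). Its convergence for conical and simplicial partitions was studied by Locatelli (1999) and by Locatelli and Raber (2000). The quantitative theory of branch and bound has mostly dealt with boxes that shrink in every direction; see Du and Kearfott (1994), Schöbel and Scholz (2010), Wechsung, Schaber and Barton (2014), and Kannan and Barton (2017, 2018). For bisection with second order bounds, this theory gives the general estimate $O(\varepsilon^{-n/2})$. It does not apply to the Sherali–Tuncbilek algorithm, whose boxes can be arbitrarily elongated and need not shrink to points.

We replace the convergence theorem by a sharp finite bound for the same algorithm. Tolerances are measured relative to the size of the coefficients, and apply to the constraints as well as to the objective. For fixed $n$, $\delta$, $R$ and $\Omega$, the results are as follows.

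1. The algorithm reaches accuracy $\varepsilon$ within $O(\varepsilon^{-(n-1/\delta)})$ stages, uniformly in the coefficients (Theorem 1). This follows from an integral bound that also gives better rates for finite solution sets satisfying an error bound (Corollary 1).
2. The exponent $n-1/\delta$ is attained by programs that depend on $\varepsilon$. For $n\ge2$ and even $\delta$, it is attained whichever branching variables are chosen (Theorem 2).
3. For $n\ge2$, rejecting unbalanced cuts lowers the exponent to $(n-1)/2$ (Theorem 3). This improves on the general estimate $n/2$, and no rectangular scheme with these relaxations does better (Theorem 4).

Several ingredients have precedents. Counting nodes by an integral is familiar from Lipschitz optimization (Hansen, Jaumard and Lu, 1991; Bachoc, Cesari and Gerchinovitz, 2021) and from continuous amortization (Burr, Krahmer and Yap, 2009). The difficulty here is that the width of a slab is controlled only in the direction of the cut. Our examples build on the slow convergence of regula falsi at a multiple root. In integer programming, Dey et al. (2021) showed that tying the branching to the relaxed solution can greatly enlarge the tree. Moving the cut toward the midpoint is common practice (Belotti et al., 2009), and the new part of Theorem 3 is the count of nodes.

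Section 2 derives estimates for the bounding problem, and Section 3 uses them to prove the main theorem. Section 4 constructs the worst-case examples. Section 5 treats the safeguarded rule, and Section 6 lists the questions that remain.

## 2. Estimates for the RLT Bounding Problem

Throughout, $0<\varepsilon\le1/2$. The letters $C$ and $c$ denote positive constants that depend only on $n$, $\delta$ and $\Omega$, and may change from line to line. For a polynomial $q$, let $\|q\|$ be the largest absolute value of a coefficient of a nonconstant monomial of $q$. For a multiset $J$ of indices, write $x^J=\prod_{j\in J}x_j$.

Let $B=\prod_j[l_j,u_j]\subseteq\Omega$ be a box with edge lengths $w_j=u_j-l_j>0$. Put $h(B)=\max_jw_j$ and $y_j=(x_j-l_j)/w_j$. A *factor product* is a product of at most $\delta$ terms taken, with repetition, from $y_1,\dots,y_n,1-y_1,\dots,1-y_n$.

The RLT replaces each monomial $x^J$ by a variable $X_J$. We identify a point $(\bar x,\bar X)$ with the linear functional $L$ on polynomials of degree at most $\delta$ given by $L(1)=1$, $L(x_j)=\bar x_j$ and $L(x^J)=\bar X_J$. The bounding problem is

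$$\begin{aligned}\mathrm{LP}(B):\quad\text{Minimize }\ &L(\phi_0)\\ \text{subject to }\ &L(\phi_r)\ge\beta_r\ \ (1\le r\le R_1),\qquad L(\phi_r)=\beta_r\ \ (R_1<r\le R),\\ &L(F)\ge0\ \text{ for every factor product }F\text{ with }\delta\text{ terms}.\end{aligned}$$

Its value is denoted by $\nu[\mathrm{LP}(B)]$, and is $\infty$ if it is infeasible. Expectation under a probability measure on $B$ is feasible whenever it satisfies the first line of constraints.

The identity $G=Gy_j+G(1-y_j)$ shows that a feasible $L$ is also nonnegative on shorter factor products. This is Lemma 2 of Sherali and Tuncbilek (1992), with the positivity of the widths required by Barros-González et al. (2026). The same identity gives

$$0\le L(F)\le L(G)\le1\quad\text{if }G\text{ is obtained from the factor product }F\text{ by deleting terms.}\tag{1}$$

In particular $\bar x\in B$. Define

$$\theta_j=\max_{1\le|J|\le\delta-1}|\bar X_{J\cup j}-\bar x_j\bar X_J|,\qquad\theta=\max_j\theta_j.\tag{2}$$

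Part (a) of the next lemma is a quantitative form of Lemma 3 of Sherali and Tuncbilek.

**LEMMA 1.** *Let $L$ be feasible for $\mathrm{LP}(B)$. Then:*

*(a) $\theta_j\le C\min\{\bar x_j-l_j,\ u_j-\bar x_j\}$ for every $j$.*

*(b) $|L(q)-q(\bar x)|\le C\|q\|\theta$ for every polynomial $q$ of degree at most $\delta$.*

*(c) $|L((x-z)^\alpha)|\le h(B)^{|\alpha|}$ for every $z\in B$ and every multi-index $\alpha$ with $|\alpha|\le\delta$.*

*Proof.* Let $M=\max\{1,b_1,\dots,b_n\}$ and $U=M^{\delta-1}$.

(a) Let $|J|\le\delta-1$. Then $x^J=\prod_{i\in J}(l_i+w_iy_i)$ is a nonnegative combination of monomials in $y$, and its coefficients sum to $u^J\le U$. By (1),

$$0\le L(x^J)\le U,\qquad 0\le L((x_j-l_j)x^J)\le U(\bar x_j-l_j).$$

Hence

$$\bar X_{J\cup j}-\bar x_j\bar X_J=L((x_j-l_j)x^J)-(\bar x_j-l_j)L(x^J)$$

is a difference of two numbers in $[0,U(\bar x_j-l_j)]$. The same argument applies with $u_j-x_j$ in place of $x_j-l_j$.

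(b) We have $|\bar X_{J\cup j}-\bar x_j\bar x^J|\le\theta+M|\bar X_J-\bar x^J|$. By induction, $|\bar X_J-\bar x^J|\le C\theta$ for all $|J|\le\delta$. Now sum over the monomials of $q$.

(c) Substitute $x_j-z_j=(u_j-z_j)y_j+(l_j-z_j)(1-y_j)$ in each factor and expand. The factor products that result sum to $1$, and each has a coefficient of absolute value at most $h(B)^{|\alpha|}$. Apply (1). □

We also need to know that a polynomial cannot be small on a large set. Part (b) below is a classical Remez type estimate (see Brudnyi and Ganzburg, 1973). We deduce it from part (a), which is used again in Section 5.

**LEMMA 2.** *Let $q$ be a nonconstant polynomial of degree at most $\delta$.*

*(a) For every $\tau>0$, the set*

$$E(q,\tau)=\{x\in\Omega:|q(x)|\le\tau^{|\alpha|}|\partial^\alpha q(x)|\text{ for some }\alpha\ne0\}$$

*has volume at most $C\tau$.*

*(b) For every $t>0$, the set $\{x\in\Omega:|q(x)|\le t\|q\|\}$ has volume at most $Ct^{1/\delta}$.*

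*Proof.* (a) Discard the null set on which $q$, or some derivative of $q$ that is not identically zero, vanishes. Let $x$ be a remaining point of $E(q,\tau)$, with corresponding index $\alpha$. Pass from $q$ to $\partial^\alpha q$ one differentiation at a time. At some step we meet a derivative $f=\partial^\beta q$ and an index $j$ with $|\partial_jf(x)/f(x)|\ge1/\tau$.

On the line through $x$ parallel to the $j$th axis, $\partial_jf/f=\sum_i(x_j-\zeta_i)^{-1}$, where the $\zeta_i$ are the at most $\delta$ complex roots of the restriction of $f$. So $|x_j-\zeta_i|\le\delta\tau$ for some $i$. Such points occupy length at most $2\delta^2\tau$ on the line. Integrate over the lines, and sum over $\beta$ and $j$.

(b) Taylor expansion at $x\in\Omega$ gives $\|q\|\le C_0\max_{\alpha\ne0}|\partial^\alpha q(x)|$, where $C_0$ depends only on $n,\delta,\Omega$. If $C_0t\le1$, the set in question therefore lies in $E(q,(C_0t)^{1/\delta})$. If $C_0t>1$, the claim is trivial. □

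## 3. Complexity of the Branch and Bound Algorithm

We first state the algorithm of Sherali and Tuncbilek (1992). All ties, including ties between optimal solutions of a linear program, may be broken arbitrarily.

**BRANCHING RULE.** Given the optimal solution $(\bar x,\bar X)$ of $\mathrm{LP}(B)$, choose $p$ with $\theta_p=\theta$, and split $B$ by the hyperplane $x_p=\bar x_p$.

*Step 0: Initialization.* Solve $\mathrm{LP}(\Omega)$ and make $\Omega$ the only active node. Set $\nu^*=\infty$ and $k=1$.

*Step 1: Fathoming.* If a newly solved node has $\theta=0$, its solution $\bar x$ is feasible; use it to update the incumbent and the incumbent value $\nu^*$. Discard every active node with $\nu[\mathrm{LP}(B)]\ge\nu^*$. Stop if none remains.

*Step 2: Node Selection.* Choose an active node $B_k$ with the least bound. Call this bound $\mathrm{LB}_k$, and let $x^k$ be the $x$-part of its linear programming solution.

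*Step 3: Partitioning (stage $k$).* Replace $B_k$ by the two boxes given by the branching rule, and solve their linear programs. Increase $k$ by one and return to Step 1.

A selected node has $\theta>0$. By Lemma 1(a) the cut is then interior, so all boxes have positive edge lengths. Let $d_k$ be the distance from $x^k_p$ to the nearer end of the edge cut at stage $k$.

To measure accuracy, let $v(x)$ be the largest of $0$, the numbers $(\beta_r-\phi_r(x))/\|\phi_r\|$ for $1\le r\le R_1$, and the numbers $|\beta_r-\phi_r(x)|/\|\phi_r\|$ for $r>R_1$. A point $x\in\Omega$ is *$\varepsilon$-feasible* if $v(x)\le\varepsilon$. The *gap* at stage $k$ is the computable number

$$g_k=\max\Big\{v(x^k),\ \frac{\phi_0(x^k)-\mathrm{LB}_k}{\|\phi_0\|}\Big\}.$$

Let $N(\varepsilon)$ be the number of stages carried out before the algorithm either stops or first selects a node with $g_k\le\varepsilon$. We refer to these as the *counted* stages.

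The analysis uses the error function and its marginals,

$$\Delta(x)=\max\Big\{v(x),\ \frac{\phi_0(x)-\nu}{\|\phi_0\|}\Big\},\qquad\Delta_j(t)=\min\{\Delta(x):x\in\Omega,\ x_j=t\}.$$

If $\nu=\infty$ we take $\Delta=v$. Thus $\Delta\ge0$, and $\Delta$ vanishes exactly at the optimal solutions. Put $f_r=\phi_r-\beta_r$ for $r\ge1$, and $f_0=\phi_0-\nu$ when $\nu<\infty$.

**LEMMA 3.** *There is a constant $K$, depending only on $n,\delta,\Omega$, such that at every stage*

$$\mathrm{LB}_k\le\nu\qquad\text{and}\qquad\Delta(x^k)\le g_k\le Kd_k.$$

*Proof.* Suppose that an optimal solution exists. If it lies in an active node, then $\mathrm{LB}_k\le\nu$. If it lies in a discarded node, then $\nu^*=\nu$, and every active node has a bound below $\nu^*$. This proves the first inequality, and with it $\Delta(x^k)\le g_k$.

The optimal functional $L$ satisfies the linearized constraints, and $L(\phi_0)=\mathrm{LB}_k$. Hence

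$$g_k\le\max_r\frac{|L(\phi_r)-\phi_r(x^k)|}{\|\phi_r\|}.\tag{3}$$

By Lemma 1(b) the right side is at most $C\theta=C\theta_p$, and by Lemma 1(a) this is at most $Kd_k$. □

**THEOREM 1 (Complexity Result).** *For every problem $\mathrm{PP}(\Omega)$, every run of the algorithm has the following properties.*

*(a) Along any branch of the tree, $\sum_k\Delta(x^k)\le\sum_kg_k\le C$.*

*(b) The number of stages satisfies*

$$N(\varepsilon)\le C\sum_{p=1}^n\int_\Omega\frac{dx}{(\Delta(x)+\varepsilon)\prod_{j\ne p}(\Delta_j(x_j)+\varepsilon)}.\tag{4}$$

*(c) In particular,*

$$N(\varepsilon)\le C\,(R+1)\,\varepsilon^{-(n-1/\delta)}.$$

Since $\Delta$ is continuous, part (a) already contains the convergence theorem of Sherali and Tuncbilek.

*Proof.* (a) In passing from $B_k$ to either child, the sum of the edge lengths falls by at least $d_k$. By Lemma 3, the gaps along a branch sum to at most $K\sum_j(b_j-a_j)$.

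(b) We attach to each counted stage a small box that carries a fixed amount of the integral, and show that these boxes do not overlap.

Put $\rho=\Delta+\varepsilon$ and $\rho_j=\Delta_j+\varepsilon$, so that $\rho_j(x_j)\le\rho(x)$. These functions are $\Lambda$-Lipschitz in the maximum norm, where $\Lambda>0$ depends only on $n,\delta,\Omega$. At a counted stage $g_k>\varepsilon$, so Lemma 3 gives

$$\rho(x^k)\le2Kd_k.\tag{5}$$

Let $W$ be the ratio of the longest to the shortest edge of $\Omega$. Set $K_1=2KW+\Lambda$ and $\sigma=1/(3K_1)$.

First, we claim that every edge $[l_j,u_j]$ of a counted node satisfies

$$\rho_j(t)\le K_1w_j\qquad\text{for all }t\in[l_j,u_j].\tag{6}$$

If the edge was created at an earlier stage $i$, then that stage is counted, $x^i_j$ is an endpoint of the edge, and $w_j\ge d_i$. By (5), $\rho_j(x_j^i)\le2Kw_j$. If it is an edge of $\Omega$, then $\rho_j(x^1_j)\le2Kd_1\le2KWw_j$. In both cases the Lipschitz property gives (6).

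Next, consider a counted stage $k$ with branching index $p$. By (5) and (6), there is a box $Q_k$ with $x^k\in Q_k\subseteq B_k$ whose $p$th edge has length $\sigma\rho(x^k)$ and whose $j$th edge has length $\sigma\rho_j(x^k_j)$ for $j\ne p$. No edge of $Q_k$ is longer than $\sigma\rho(x^k)$, and $\sigma\Lambda\le1/3$. So for $z\in Q_k$,

$$\tfrac23\rho(x^k)\le\rho(z)\le\tfrac43\rho(x^k),\qquad\rho_j(z_j)\le\tfrac43\rho_j(x_j^k)\quad(j\ne p).\tag{7}$$

The $p$th integrand in (4) therefore has integral at least $(3\sigma/4)^n$ over $Q_k$.

Finally, let $i<k$ be counted stages with the same branching index $p$. We show that $Q_i$ and $Q_k$ have disjoint interiors. This is clear unless $B_k$ is a descendant of $B_i$. In that case $x^i_p$ lies outside the interior of the $p$th edge of $B_k$, so $|x_p^i-x_p^k|\ge d_k$. If $Q_i$ and $Q_k$ had a common point, (7) would give $\rho(x^i)\le2\rho(x^k)$. By (5) we would then have

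$$|x^i_p-x^k_p|\le\sigma\rho(x^i)+\sigma\rho(x^k)\le3\sigma\rho(x^k)\le\frac{2K}{K_1}d_k<d_k,$$

a contradiction. Summing over the counted stages, for each $p$ separately, proves (4).

(c) Suppose that $\Delta(x)\le t$. If $x$ is infeasible, a violated constraint has $|f_r(x)|\le t\|\phi_r\|$. If $x$ is feasible, then $0\le f_0(x)\le t\|\phi_0\|$. By Lemma 2(b),

$$\operatorname{vol}\{x\in\Omega:\Delta(x)\le t\}\le C(R+1)t^{1/\delta}.$$

Since $\delta\ge2$, it follows that

$$\int_\Omega\frac{dx}{\Delta(x)+\varepsilon}=\int_0^\infty\frac{\operatorname{vol}\{\Delta\le t\}}{(t+\varepsilon)^2}\,dt\le C(R+1)\,\varepsilon^{1/\delta-1}.$$

Each of the other $n-1$ factors in the denominator of (4) is at least $\varepsilon$, and this proves (c). □

**COROLLARY 1.** *Suppose that the set $X^*$ of optimal solutions is finite and nonempty, and that for some $A>0$ and $\gamma\ge1$,*

$$\operatorname{dist}(x,X^*)^\gamma\le A\,\Delta(x)\qquad\text{for all }x\in\Omega.\tag{8}$$

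*Then $N(\varepsilon)=O(\log^n(1/\varepsilon))$ if $\gamma=1$, and $N(\varepsilon)=O(\varepsilon^{-n(1-1/\gamma)})$ if $\gamma>1$. Here the constants also depend on $A$, $\gamma$ and $|X^*|$.*

*Proof.* Since $\Delta(x)\ge\Delta_p(x_p)$, each integral in (4) is at most $\prod_j\int_{a_j}^{b_j}(\Delta_j(t)+\varepsilon)^{-1}dt$. By (8), $\Delta_j(t)\ge\min_{x^*\in X^*}|t-x_j^*|^\gamma/A$. So each factor is $O(\log(1/\varepsilon))$ if $\gamma=1$, and $O(\varepsilon^{1/\gamma-1})$ if $\gamma>1$. □

For example, (8) holds with $\gamma=1$ when the constraints are linear, $\phi_0$ is concave on $\Omega$, and the minimizer is unique. Writing a feasible point as a convex combination of vertices gives (8) on the feasible polytope, and Hoffman's error bound extends it to $\Omega$.

**REMARK 1.** *Variants of the Algorithm.* Apart from cutting at $x^k_p$, the proof of Theorem 1 uses only Lemma 3. The theorem therefore survives the addition of any valid constraints to $\mathrm{LP}(B)$. It also holds for any rule that picks $p$ with $\theta_p$ at least a fixed fraction of $\theta$, with constants depending on that fraction. It holds, too, for the $J$-set relaxation of Dalkiran and Sherali (2013), if (2) is restricted to the multisets $J\cup j$ contained in a monomial of the problem. Indeed, the proofs of Lemma 1(a) and (b) then involve only factor products over such multisets.

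## 4. Worst-Case Examples

Our lower bounds hold for every order of node selection, and even if good feasible points are supplied for free. By a *tree* we mean a finite binary tree of boxes with root $\Omega$, in which each inner node is split by a hyperplane $x_p=t$. Its *size* is the number of inner nodes. A tree *certifies accuracy $\varepsilon$* if there is an $\varepsilon$-feasible point $\hat x$ such that

$$\phi_0(\hat x)\le\nu[\mathrm{LP}(B)]+\varepsilon\|\phi_0\|\qquad\text{for every leaf }B.$$

On a feasible problem, the first $N(\varepsilon)$ stages of the algorithm build such a tree, with $\hat x$ the next selected iterate or the final incumbent.

An *$\omega$-tree* is a tree in which every inner node $B$ is cut at $x_p=\bar x_p$, for some optimal solution of $\mathrm{LP}(B)$ and some $p$ with $l_p<\bar x_p<u_p$. The index $p$ may be chosen in any way, for instance by strong branching.

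**THEOREM 2 (Sharpness).** *Let $n\ge1$ and $\delta\ge2$. There are $c,\varepsilon_0>0$, depending only on $n$ and $\delta$, such that the following statements hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) There is a feasible program on $[0,2]^{n-1}\times[0,1]$, with one constraint, for which every tree that follows the branching rule of Section 3 and certifies accuracy $\varepsilon$ has size at least $c\,\varepsilon^{-(n-1/\delta)}$.*

*(b) Let $n\ge2$, and let $m$ be even with $2\le m\le\delta$. There is a feasible program on $[0,1]^n$, with three constraints, for which every $\omega$-tree that certifies accuracy $\varepsilon$ has size at least $c\,\varepsilon^{-(n-1/m)}$.*

*(c) Let $m$ be odd with $3\le m\le\delta$. There is a feasible program on $[0,1]^n$, with one constraint and independent of $\varepsilon$, for which every $\omega$-tree that certifies accuracy $\varepsilon$ has size at least $c\,\varepsilon^{-n(1-1/m)}$.*

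*The programs in (a) and (b) depend on $\varepsilon$.*

*Proof.* Throughout, $\varepsilon$ is small in terms of $n$ and $\delta$, and $e_j$ is the $j$th unit vector. An edge $[l_j,u_j]$ is called *long* if $u_j=b_j$. In each part we exhibit a set $T$ and a number $\lambda$ such that every point of $T$ lies in a node whose edges are all *short*, that is, of length at most $\lambda$. The tree then has at least $\operatorname{vol}(T)/\lambda^n$ nodes. Its size is the number of nodes, less one, divided by two.

(a) Put $S=x_1+\dots+x_{n-1}$ and consider

$$\text{Minimize }\ \phi_0=x_n+\varepsilon\Big[S(1-2x_n)-\frac{S^2}{16n}-x_n^2\Big]\quad\text{subject to }\ x_n^\delta\ge4\varepsilon.$$

Both polynomials have norm $1$. Let $B$ be any box with $u_n=1$ and $l_n\le\varepsilon^{1/\delta}\le1/8$. We begin by solving $\mathrm{LP}(B)$.

Put

$$V=\sum_{j<n}w_j,\qquad z=\frac1V\sum_{j<n}w_jy_j,\qquad\xi=\frac1{16n}\sum_{j<n}(l_j+u_j)\in[0,\tfrac14].$$

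Comparing coefficients gives the identity

$$\begin{aligned}\phi_0=\phi_0(l)+\mu y_n+\varepsilon\Big[&V(1-2l_n-\xi)\,z(1-y_n)+V(1+\xi)\,y_n(1-z)\\&+\frac{V^2}{16n}\,z(1-z)+w_n^2\,y_n(1-y_n)\Big],\end{aligned}\tag{9}$$

where $\mu=\phi_0(u)-\phi_0(l)=w_n+O(\varepsilon)>0$. For $n=1$ the terms containing $z$ are absent. The bracket in (9) is a combination of all $n^2$ products $y_i(1-y_j)$, each with a positive coefficient.

Expanding $x_n^\delta=(l_n+w_ny_n)^\delta$ and using (1), we get $L(x_n^\delta)\le l_n^\delta+(1-l_n^\delta)L(y_n)$. So every feasible $L$ satisfies

$$L(y_n)\ge\eta:=\frac{4\varepsilon-l_n^\delta}{1-l_n^\delta}\in(0,4\varepsilon].$$

By (9), $L(\phi_0)\ge\phi_0(l)+\mu\eta$. Equality is attained by the feasible functional

$$L_0(q)=(1-\eta)\,q(l)+\eta\,q(u).$$

Consequently every optimal $L$ has $L(y_n)=\eta$ and $L(y_i(1-y_j))=0$ for all $i,j$. By (1), $L(y^J(1-y_j))=0$ whenever $1\le|J|\le\delta-1$. Thus $L(y_i)=L(y_iy_n)=L(y_n)$ for all $i$, and by induction $L(y^J)=\eta$ for every nonempty $J$. So $L_0$ is the only optimal solution.

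For this solution,

$$\bar X_{J\cup j}-\bar x_j\bar X_J=\eta(1-\eta)\,w_j\,(u^J-l^J).$$

Hence $\theta_j$ is $w_j$ times a positive number independent of $j$. The branching rule therefore selects a longest edge, and cuts it at distance $\eta w_p\le8\varepsilon$ from its lower end.

Moreover, $\nu[\mathrm{LP}(B)]\le\varepsilon^{1/\delta}+C\varepsilon$, whereas an $\varepsilon$-feasible point has $\phi_0\ge(3\varepsilon)^{1/\delta}-C\varepsilon$. Since $\delta\ge2$, the box $B$ cannot be a leaf.

Take $\lambda=8\varepsilon$ and $T=[0,1/2]^{n-1}\times[0,\varepsilon^{1/\delta}]$. Given $x\in T$, descend from the root through nodes containing $x$. As long as the $n$th edge is long, the analysis above applies. The current node is then not a leaf, and every edge of its children is long or short. A long edge with index $j<n$ has length at least $3/2>w_n$. So $x_n$ is not selected until all the other edges are short. Since the tree is finite, the path reaches a node all of whose edges are short. Finally, $\operatorname{vol}(T)/\lambda^n\ge c\,\varepsilon^{1/\delta-n}$.

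(b) Put $s=x_1+\dots+x_{n-1}-x_n$, $\tau=\varepsilon^{1/m}$ and $\kappa=2(m!+2)$. Consider

$$\text{Minimize }\ \sum_jx_j\quad\text{subject to }\ -\tau\le s\le\tau,\qquad s^m+2\kappa\varepsilon x_n\ge\kappa\varepsilon.$$

The point $(e_1+e_n)/2$ is feasible. The last constraint has norm at most $m!$. An $\varepsilon$-feasible point has $s^m\le(\tau+\varepsilon)^m\le2\varepsilon$, and hence $x_n\ge1/4$. So every leaf has a bound of at least $1/4-\varepsilon$.

Take $\lambda=2^m\kappa\varepsilon$. For small $\varepsilon$ we have $(n+1)\lambda<\tau/2$ and $\tau+\lambda\le1/4$. Let

$$T=\Big\{x\in[0,1]^n:\ \sum_jx_j\le\tfrac18,\ \ |s(x)|\le\tfrac\tau2\Big\}.$$

Since $n\ge2$, $\operatorname{vol}(T)\ge c\tau$. Fix $x\in T$. Call a node *good* if it contains $x$, each of its edges is long or short, and $|s(l)|\le\tau+\lambda$. The root is good.

Let $B$ be a good node with at least one long edge. We claim that some long edge $j$ satisfies $|s(l+\lambda e_j)|\le\tau$. There are three cases.

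- If $|s(l)|\le\tau-\lambda$, any long edge will do.
- If $s(l)>\tau-\lambda$, then $x_n-l_n\ge s(l)-s(x)>\lambda$. So the $n$th edge is long, and we take $j=n$.
- If $s(l)<-\tau+\lambda$, then $\sum_{j<n}(x_j-l_j)\ge s(x)-s(l)>n\lambda$. So some edge with $j<n$ is long, and we take that one.

For this $j$ we have $7/8\le w_j\le1$. Place mass $\lambda/w_j$ at $l+w_je_j$ and the remaining mass at $l$. The mean of this measure is $l+\lambda e_j$, which satisfies the two linear constraints. Also $|s(l+w_je_j)|\ge1/2$ and $m$ is even, so the expectation of $s^m$ is at least $\lambda2^{-m}=\kappa\varepsilon$. The measure is thus feasible for $\mathrm{LP}(B)$, and

$$\nu[\mathrm{LP}(B)]\le\sum_jl_j+\lambda\le\tfrac18+\lambda<\tfrac14-\varepsilon.$$

Therefore $B$ is not a leaf. Every optimal solution of $\mathrm{LP}(B)$ has $\sum_j(\bar x_j-l_j)\le\lambda$ and $|s(\bar x)|\le\tau$. Whichever edge is cut, its lower part is short. The lower corner $l'$ of either child satisfies $l\le l'\le\bar x$, so $|s(l')|\le\tau+\lambda$. A child containing $x$ is thus again good. Since the tree is finite, $x$ lies in a node with only short edges. Finally, $\operatorname{vol}(T)/\lambda^n\ge c\,\varepsilon^{1/m-n}$.

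(c) Put $s=x_1+\dots+x_n-1/4$ and consider

$$\text{Minimize }\ s\quad\text{subject to }\ s^m\ge0.$$

The constraint has norm at most $m!$. So every leaf has a bound of at least $-\varepsilon'$, where $\varepsilon'=(m!\,\varepsilon)^{1/m}+\varepsilon$.

For a node $B$, put $t(B)=-s(l)\le1/4$. Suppose that $t=t(B)>0$ and that the $j$th edge is long. Since $l_j+t\le1/4$, we have $s(l+w_je_j)\ge3/4$. Place mass $(4t/3)^m$ at $l+w_je_j$ and the remaining mass at $l$. The expectation of $s^m$ is nonnegative, so this measure is feasible. Hence every optimal solution satisfies

$$\sum_j(\bar x_j-l_j)\le(4t/3)^m\le t/2,\qquad\nu[\mathrm{LP}(B)]\le-t/2.\tag{10}$$

In particular, a node with a long edge and $t(B)>2\varepsilon'$ is not a leaf.

Let $t_0=5\varepsilon'\le1/8$. Starting at the root, always pass to the upper child. All edges stay long, and by (10) the value of $t$ falls by at most half at each step. We therefore reach a node $B^0$, with lower corner $l^0$ and only long edges, such that $t_0\le t(B^0)\le2t_0$. Take

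$$T=\Big\{x\ge l^0:\ \sum_j(x_j-l^0_j)\le t_0/2\Big\}\subseteq B^0,\qquad\lambda=(8t_0/3)^m.$$

Any node in the subtree of $B^0$ that meets $T$ has $2\varepsilon'<t_0/2\le t(B)\le2t_0$. If it has a long edge, it is not a leaf, and by (10) it is cut within $\lambda$ of the lower end of an edge. So each point of $T$ lies in a node with only short edges. Finally,

$$\operatorname{vol}(T)/\lambda^n\ge c\,t_0^{-n(m-1)}\ge c\,\varepsilon^{-n(1-1/m)}.\qquad\square$$

Theorems 1(c) and 2(a) together show that, for fixed $n$, $\delta$ and $R\ge1$, the worst-case value of $N(\varepsilon)$ on the box $[0,2]^{n-1}\times[0,1]$ is $\Theta(\varepsilon^{-(n-1/\delta)})$.

**REMARK 2.** *Stronger Relaxations.* The feasible solutions constructed in this proof are expectations under probability measures on $B$. Theorem 2 therefore remains true if $\mathrm{LP}(B)$ is strengthened by constraints that all such expectations satisfy. These include semidefinite cuts, and even the exact convex hull of the monomials over $B$. Sherali and Tuncbilek also permit products of the problem's constraints with each other and with bound factors, up to degree $\delta$. No such product is available in (a), or in (c) with $m=\delta$, so those bounds cover this option as well. Part (b) does not.

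## 5. A Safeguarded Branching Rule

The examples of Section 4 are slow because the algorithm keeps cutting off thin slabs. The following rule prevents this.

**SAFEGUARDED BRANCHING RULE.** Use the cut of Section 3 if both parts of the cut edge have length at least $h(B)/4$. Otherwise, bisect a longest edge of $B$.

**THEOREM 3.** *With the safeguarded rule, every run of the algorithm on every problem $\mathrm{PP}(\Omega)$ satisfies*

$$N(\varepsilon)\le C(R+1)\,\varepsilon^{-(n-1)/2}\quad\text{if }n\ge2,\qquad N(\varepsilon)\le C(R+1)\log(1/\varepsilon)\quad\text{if }n=1.$$

*Proof.* The inequality $\mathrm{LB}_k\le\nu$ and the estimate (3) do not depend on the branching rule.

An edge created by cutting a node $B'$ has length at least $h(B')/4$. It follows that every edge of every node $B$ has length at least $c\,h(B)$, and so

$$\operatorname{vol}(B)\ge c\,h(B)^n.\tag{11}$$

Let $B$ be a counted node, with optimal solution $L$, and write $h=h(B)$. Expand $\phi_r$ about $\bar x$. The functional $L$ annihilates the linear terms, so Lemma 1(c) gives $|L(\phi_r)-\phi_r(\bar x)|\le C\|\phi_r\|h^2$. Since the gap at this node exceeds $\varepsilon$, (3) yields

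$$h\ge c\sqrt\varepsilon.\tag{12}$$

Next, there is an index $r$ for which $0$ lies between $f_r(\bar x)$ and $L(f_r)$. If $\bar x$ is infeasible, take a violated constraint. If $\bar x$ is feasible, take $r=0$, because $L(\phi_0)\le\nu\le\phi_0(\bar x)$.

Let $z\in B$, and expand $f_r$ about $z$. By Lemma 1(c) and the bound $\sum_\alpha1/\alpha!\le3^n$, both $f_r(\bar x)$ and $L(f_r)$ differ from $f_r(z)$ by at most

$$3^n\max_{\alpha\ne0}h^{|\alpha|}|\partial^\alpha f_r(z)|.$$

The same is then true of $0$, which lies between them. This shows that

$$B\subseteq E(f_r,3^nh).\tag{13}$$

Now fix $H>0$ and consider the counted nodes with $H/2<h(B)\le H$. By (13) and Lemma 2(a), they lie in a set of volume at most $C(R+1)H$. The edge lengths of such a node sum to at most $nH$, and cutting it reduces this sum by more than $H/8$. So a branch contains at most $8n$ of these nodes, and almost every point lies in at most $8n$ of them. By (11), their number is at most $C(R+1)H^{1-n}$.

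By (12), it remains to sum over the values $H=2^{-i}h(\Omega)$ that are at least $c\sqrt\varepsilon$. This gives both bounds. □

**THEOREM 4.** *Let $n\ge2$ and $\delta\ge2$. For the problem of minimizing $(x_1+\dots+x_n-n/2)^2$ over $[0,1]^n$, every tree that certifies accuracy $\varepsilon$ has at least $c\,\varepsilon^{-(n-1)/2}$ leaves, wherever its cuts are placed.*

*Proof.* Put $s=\sum_jx_j-n/2$. Since $\|s^2\|=n$, every leaf $B$ has $\nu[\mathrm{LP}(B)]\ge-n\varepsilon$.

Let $z\in B$ satisfy $s(z)=0$. Fix $j$, let $d=\min\{z_j-l_j,\,u_j-z_j\}$, and define

$$L(q)=q(z)-\frac{d^2}{\delta^2}\,\partial_j^2q(z).$$

At $z$, each of the factors $x_j-l_j$ and $u_j-x_j$ is at least $d$. So every factor product $F$ satisfies $d^2|\partial_j^2F(z)|\le\delta(\delta-1)F(z)$. Hence $L$ is feasible for $\mathrm{LP}(B)$, and its value is $L(s^2)=-2d^2/\delta^2$. It follows that $d\le\delta\sqrt{n\varepsilon/2}$.

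As $j$ was arbitrary, $z$ lies within $C\sqrt\varepsilon$ of a vertex of $B$. Each leaf therefore meets the hyperplane $s=0$ in a set of $(n-1)$-dimensional volume at most $C\varepsilon^{(n-1)/2}$. The leaves cover the section of the cube by this hyperplane, and that section has positive $(n-1)$-dimensional volume. □

## 6. Conclusions and Further Considerations

For a fixed number of constraints, the worst-case exponent of the Sherali–Tuncbilek algorithm is exactly $n-1/\delta$. For $n\ge2$, the best exponent attainable with the same linear programs and rectangular partitions is exactly $(n-1)/2$. When $\delta$ is even, the whole difference is due to the position of the cut, since no choice of branching variables can reduce it. For quadratic problems with $n\ge2$, the two exponents are $n-1/2$ and $(n-1)/2$.

Several questions remain open.

- The programs that attain $n-1/\delta$ depend on $\varepsilon$. For a single program and odd $\delta$, we have shown only that the worst exponent lies between $n(1-1/\delta)$ and $n-1/\delta$.
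- For odd $\delta$ and $n\ge2$, the best exponent attainable by cutting at the linear programming solution lies between $n-1/(\delta-1)$ and $n-1/\delta$.
- At a unique minimizer satisfying (8) with $\gamma=2$, Corollary 1 gives $O(\varepsilon^{-n/2})$ stages. We do not know whether the usual nondegeneracy conditions make the unmodified algorithm polylogarithmic.

We have also made no attempt to optimize the dependence of the constants on $n$ and $\delta$.
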